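# The Price of Being Bayesian in Context: Tight Sample Exponents under Sparse LPN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li showed that the posterior predictive of the uniform prior can be hard to compute for task families that are easy to learn. An efficient learner might still be Bayesian for some other prior, as ridge regression is. We therefore optimize over all priors. Call a prior *tractable* on a set of data distributions if a polynomial-time algorithm approximates its posterior predictive on each of them, to a small constant expected error. We ask how many examples a tractable prior needs to reach nearly optimal log loss on $N$-bit tasks of constant locality with label noise.

- **Convex relaxations are priors.** Every efficient convex relaxation of a class yields a prior that is tractable on all distributions and learns at the Rademacher sample size of the relaxation, up to a factor logarithmic in the size of the domain. For local classes of Fourier degree $d\ge2$, this gives $O(N^{d/2}\log^{3/2}N)$ examples, unconditionally.
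- **No prior has a smaller exponent.** Under the sparse LPN hypothesis, the exponent $d/2$ is optimal for disjunctions of $d\ge3$ literals at every noise rate in $(0,1/2)$. It is optimal for every predicate of degree $d\ge3$ at noise rates above an explicit threshold below $1/2$. This holds for uniform inputs, even if tractability is required only within an arbitrarily small constant distance of the training distributions.
- **On the training distributions, being Bayesian is nearly free.** If tractability is required only there, every efficient learner is matched by a tractable prior, up to a constant factor and $O(N)$ further examples.

So for disjunctions, under sparse LPN, the exponent jumps from at most $1$ to $d/2$ as soon as the Bayesian explanation must survive a small change of distribution.

## 1 Introduction

The Bayesian account of in-context learning says that a trained model answers a query with a posterior predictive [XRLM22]. Li [Li26] studied the cost of this for tasks whose labels depend on few bits of an $N$-bit description. Under fine-grained hypotheses, the posterior of the uniform prior is hard to compute for sparse disjunctions and binarized perceptrons, although a linear program learns both.

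That result concerns one prior. A model that abandons its pretraining prior for ridge regression, as observed in [RPCG23], is still Bayesian, now for a Gaussian prior. Without limits on computation such an escape is available very generally, by Wald's complete class theorem [Wal50]. To price the Bayesian explanation itself, one has to find the best sample complexity among *all* priors whose predictions can be computed. This paper determines its exponent for disjunctions at every positive noise rate, and for all predicates of degree at least three at high noise, assuming sparse LPN.

### 1.1 The model

A *task* $w\in\{\pm1\}^N$ labels an input $x$ by $h_w(x)\in\{\pm1\}$, and the label is flipped with probability $\eta\in(0,1/2)$. In the *family of a predicate* $\varphi:\{\pm1\}^k\to\{\pm1\}$, an input lists $k$ literals of $w$, and $h_w$ applies $\varphi$ to them. The *training sources* are the distributions of a noisy example with a uniform input, one for each task.

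A *prior* is any probability measure on functions from inputs to label distributions. It need not be supported on the class or have a finite description. Its *excess loss* at length $m$ is its log loss, averaged over the first $m$ positions of a context, minus the entropy of the noise.

A prior is *$\delta$-tractable* on a set of sources if one efficient algorithm approximates its posterior predictive to expected error $\delta$ whenever the context and the query are drawn from a source in the set. The numbers $k,\eta,\varepsilon,\delta,\gamma$ are constants throughout.

### 1.2 Results

**Theorem A** (Convex relaxations are priors; Theorems 3.3 and 4.2). *Let $\varepsilon,\delta>0$.*

1. *Suppose a class on a finite domain $\mathcal X$ has an efficient bounded convex relaxation whose Rademacher complexity is below a suitable constant from $n$ examples on. Then some prior is $\delta$-tractable on all sources and has excess loss at most $\varepsilon$ from $O(n\log|\mathcal X|)$ examples, for every task and input distribution.*
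2. *For a local class of Fourier degree at most $d$, where $d\ge2$, such a prior exists with $O(N^{d/2}\log^{3/2}N)$ examples.*

**Theorem B** (The matching lower bound; Proposition 5.5 and Theorem 5.6). *Assume sparse LPN (Hypothesis 2.4). Let $\varphi$ have degree $d\ge3$. Suppose that $\varphi$ is a disjunction, or that $1-2\eta<|\hat\varphi(F)|$ for some set $F$ of size $d$.*

*For every $\gamma\in(0,1)$ there are $\varepsilon,\delta>0$ such that the following holds for every $c>0$ and $m\le N^{d/2-c}$. Every prior that is $\delta$-tractable on the sources within total variation distance $\gamma$ of a training source has excess loss at least $\varepsilon$ at length $m$ on the training sources, on average over the task, for large $N$.*

**Theorem C** (The training distribution; Theorem 6.1 and Corollary 6.2). *Suppose a polynomial-time learner predicts the clean label with error at most $\delta/2$ from $m_0$ examples of each training source. Then some prior is $\delta$-tractable on the training sources and has excess loss $O((N+m_0)/m)$ at length $m$. If $\varphi$ has a nonzero Fourier coefficient of degree one, then $m_0=O(N)$ suffices.*

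Table 1 combines the three theorems for one of the families of [Li26].

| The predictive must be approximable on | Examples for small constant excess loss |
|---|---|
| no source | $O(N)$ |
| the training sources | $O(N)$ |
| their $\gamma$-neighborhood, for any $\gamma>0$ | exponent exactly $k/2$ |
| all sources | exponent exactly $k/2$ |

*Table 1: Disjunctions of $k\ge3$ literals, at any noise rate in $(0,1/2)$ and for small constant $\delta$. The lower bounds assume sparse LPN.*

Thus the *highest* Fourier level of the predicate sets the price of being Bayesian, even when its lowest level makes learning easy.

The results have three limits.

- They concern log loss, and the lower bound says nothing about thresholded decisions.
- The priors of Theorems A and C depend on $\delta$. They are approximated on random queries, not on every query.
- At low noise the bounds need not meet. For binarized perceptrons of arity $k\ge4$, the exponent is $k/2$ at high noise, and at every noise rate we place it in $(k/4,k/2]$.

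### 1.3 Techniques

**Stiff priors.** We put a prior on a net of the relaxation and penalize confidence by a large multiple of the entropy of the net. On short contexts the penalty holds the prediction near $1/2$. On long contexts the curvature of the log loss outweighs the entropy. At every length, the posterior concentrates at the solution of a convex program, so no counting is needed.

**Reordering a context.** A training source can be written as a mixture in which one component is a noisy XOR instance. The total log loss of a prior does not depend on the order of the examples, so this component may be put first. A prior that learns the training source must then predict the XOR instance before it has seen any example that reveals the secret.

**One threshold on both sides.** The semidefinite relaxation generalizes from about $N^{d/2}$ examples, and noisy $d$-XOR is conjectured to be pseudorandom below that number.

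### 1.4 What is new

Concentration of penalized estimators is standard [BC91]. Lemma 4.1 is a form of the semirandom refutation theorem of [AGK21], and our proof uses ideas from [AGK21, GKM22, HKM23]. Deriving hard agnostic instances from random constraints is due to [DLS13, Dan16]. That a method can fail because it is involuntarily robust is a theme of [MPW16].

The contributions here are the construction of tractable priors from relaxations, the transfer inequality of Lemma 5.1, the matching exponents over all priors, and the discontinuity at $\gamma=0$.

### 1.5 Organization

Section 2 gives the definitions. Sections 3 and 4 prove Theorem A, Section 5 proves Theorem B, and Section 6 proves Theorem C. Section 7 treats transformers, and Sections 8 and 9 give related work and open problems. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Local classes

Logarithms are natural, and $\eta$ is rational. Domains are finite, inputs have length $\mathrm{poly}(N)$, and size parameters are computable in time $\mathrm{poly}(N)$. Only constant accuracy is needed, so we suppress numerical rounding. Put
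$$\sigma(u)=\frac1{1+e^{-u}},\qquad \psi(u)=-\ln\sigma(u),\qquad \beta=\ln\frac{1-\eta}{\eta},\qquad H_\eta=-\ln(1-\eta)+\beta\eta .$$
Here $H_\eta$ is the entropy of the noise. The function $\psi$ is $1$-Lipschitz, and $\psi''$ is even, at most $1/4$, and decreasing in $|u|$.

Following [Li26], a class $\mathcal H=\{h_w:w\in\{\pm1\}^N\}$ is *$k$-local* if, for each $x$, the map $w\mapsto h_w(x)$ depends on at most $k$ coordinates and is computable from $x$ in polynomial time. It has *degree* at most $d$ if all these maps have Fourier degree at most $d$.

In the family of $\varphi$, an input is $x=(\tau,s)$, where $\tau$ is a $k$-tuple of distinct indices and $s\in\{\pm1\}^k$. Its label is $h_w(x)=\varphi(z)$, with $z_i=s_iw_{\tau_i}$. The *disjunction* is $+1$ if some $z_i=+1$. The *perceptron predicate* is $+1$ if $\sum_i z_i\ge0$. These give the two main families of [Li26], with the literals listed in an order.

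### 2.2 Priors

A *source* is a distribution $Q$ on $\mathcal X\times\{\pm1\}$. Let $p_w(y\mid x)=\sigma(\beta y h_w(x))$. The *noisy source* $P_{w,\mathcal D}$ draws $x\sim\mathcal D$ and then $y\sim p_w(\cdot\mid x)$. For a predicate family, $P_w$ is the case of uniform $\mathcal D$, and $\mathcal Q_\gamma$ is the set of sources within total variation distance $\gamma$ of some $P_w$.

**Definition 2.1** (Priors and loss). A *prior* $\Pi$ is a probability measure on conditional distributions $f(y\mid x)$. For a context $S=((x_i,y_i))_i$, let
$$\Pi(S)=\mathbb E_{f\sim\Pi}\prod_i f(y_i\mid x_i),\qquad \Pi(y\mid S,x)=\frac{\Pi(S,(x,y))}{\Pi(S)},$$
where the quotient is $1/2$ if $\Pi(S)=0$. Let $\ell_j(\Pi,Q)=\mathbb E[-\ln\Pi(y\mid S,x)]$ for independent $S\sim Q^j$ and $(x,y)\sim Q$, and let
$$L_m(\Pi,Q)=\frac1m\sum_{j<m}\ell_j(\Pi,Q)=\frac1m\,\mathbb E_{S\sim Q^m}[-\ln\Pi(S)].$$
The *excess loss* on a noisy source $P$ is $L_m(\Pi,P)-H_\eta$.

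The uniform prior on the $p_w$ has excess loss at most $N\ln2/m$.

**Definition 2.2** (Tractability). A sequence of priors, indexed by $N$, is *$\delta$-tractable on $\mathcal Q$* if a polynomial-time algorithm $A$ with outputs in $[0,1]$ satisfies
$$\mathbb E\,|A(S,x)-\Pi(+1\mid S,x)|\le\delta$$
for all $Q\in\mathcal Q$ and all $j\ge0$, where $S\sim Q^j$ and $x$ is an independent input from $Q$.

Our upper bounds give uniform algorithms. The lower bound allows randomized circuits of polynomial size and uses only lengths $j<m$.

### 2.3 Imported results

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. For a set $\mathcal K$ of real functions, define
$$\mathrm{Rad}_n(\mathcal K)=\max_{x_1,\dots,x_n}\mathbb E\sup_{v\in\mathcal K}\frac1n\sum_i\xi_iv(x_i).$$

**Imported Theorem 2.3.**

(a) *(Hoeffding's maximal inequality.) If each of $Z_1,\dots,Z_M$ is a sum of $n$ independent centered variables with ranges of length at most $2a$, then $\mathbb E\max_i Z_i\le a\sqrt{2n\ln M}$.*

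(b) *(Symmetrization and contraction [SB14, Chapter 26].) For $n$ independent samples from one distribution, the expected supremum over $v\in\mathcal K$ of the mean of $v$ minus its empirical mean is at most $2\,\mathrm{Rad}_n(\mathcal K)$. Applying a $1$-Lipschitz map to each term $v(x_i)$ does not increase $\mathbb E\sup_v\sum_i\xi_iv(x_i)$.*

(c) *(Grothendieck's inequality [Kri79].) For a real matrix $Y$ and vectors $\mathbf a_p,\mathbf b_q$ of norm at most $1$, we have $\sum_{p,q}Y_{pq}\langle\mathbf a_p,\mathbf b_q\rangle\le2\max_{s,s'}s^{\top}Ys'$, where $s,s'$ range over sign vectors.*

(d) *(Matrix Rademacher series [Tro15, Theorem 4.1.1].) If $M\times M$ matrices $Y_i$ satisfy $\|\sum_i Y_iY_i^\top\|\le v$ and $\|\sum_i Y_i^\top Y_i\|\le v$, then $\mathbb E\|\sum_i\xi_iY_i\|\le\sqrt{2v\ln(2M)}$.*

### 2.4 The hypothesis

A *noisy $t$-XOR sample* for $u\in\{\pm1\}^n$ is a pair $(\tau,q)$. Here $\tau$ is a uniform tuple of $t$ distinct indices, and $q=\xi\prod_iu_{\tau_i}$ for an independent sign $\xi$ with $\Pr[\xi=-1]=\rho$. In a *null sample*, $q$ is an independent uniform sign.

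**Hypothesis 2.4** (Sparse LPN). For all constants $t\ge3$, $\rho\in(0,1/2)$ and $c>0$, polynomial-size circuits have advantage $o(1)$ in distinguishing $\lfloor n^{t/2-c}\rfloor$ noisy $t$-XOR samples for a uniform $u$ from the same number of null samples.

This is the usual conjecture for random instances [Fei02, Ale03, BM16]. It is supported by sum-of-squares lower bounds [KMOW17]; see [BLRS26] for a recent account.

## 3 Convex relaxations are priors

### 3.1 Stiff priors

Let $B\ge1$ be a constant, and let $\mathcal K$ be a compact convex set of functions $\mathcal X\to[-B,B]$ that contains $0$. The set
$$\mathcal C=\{(a,\theta):0\le a\le\beta,\ \theta\in a\mathcal K\}$$
is compact and convex. We think of $\theta$ as a logit and of $a$ as its confidence.

For a finite $\mathcal N\subseteq\mathcal C$ and $T>0$, the *stiff prior* draws $(a,\theta)\in\mathcal N$ with probability proportional to $e^{-Ta}$ and sets $f(y\mid x)=\sigma(y\theta(x))$. Its posterior is proportional to $e^{-G_S}$, where
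$$G_S(a,\theta)=\sum_i\psi(y_i\theta(x_i))+Ta .$$
For $S\sim Q^j$, the mean of $G_S$ is $G(a,\theta)=j\,\mathbb E_Q\psi(y\theta(x))+Ta$. Two points of $\mathcal C$ are *$\alpha$-close under $Q$* if $|a-a'|\le\alpha$ and $\mathbb E_Q|\theta-\theta'|\le\alpha$.

**Lemma 3.1** (Stiff priors). *For every $\delta>0$ there are $\alpha,C>0$, depending only on $\delta,B,\eta$, with the following property. Let $(0,0)\in\mathcal N$ and $T\ge C\ln(2|\mathcal N|)$, and let $\Pi$ be the stiff prior. Fix $Q$ and $j$, and let $Z^*=(a^*,\theta^*)$ minimize $G$ over $\mathcal C$.*

(a) *If $j\le T/(2B)$, then $Z^*=(0,0)$. If $j\ge1$, every $Z=(a,\theta)\in\mathcal C$ satisfies*
$$\psi''(\beta B)\,\mathbb E_Q(\theta-\theta^*)^2\le 2\,(G(Z)-G(Z^*))/j .$$

(b) *If some point of $\mathcal N$ is $\alpha$-close to $Z^*$ under $Q$, then $\mathbb E\,|\Pi(+1\mid S,x)-\sigma(\theta^*(x))|\le\delta$.*

(c) *For every $(a,\theta)\in\mathcal N$ and $m\ge1$, we have $L_m(\Pi,Q)\le\mathbb E_Q\psi(y\theta(x))+(T\beta+\ln|\mathcal N|)/m$.*

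*Proof sketch.* The posterior mean of $G_S$ exceeds its minimum over $\mathcal N$ by at most $\ln|\mathcal N|$. For $j\le T/(2B)$, this forces $a$ to be small. For larger $j$, it is a small fraction of $j$, and part (a) applies (Appendix A). □

### 3.2 From a relaxation to a prior

**Definition 3.2.** A set $\mathcal K$ as above is a *relaxation* of $\mathcal H$ if it contains every $h_w$. It is *efficient* if, for each constant $\zeta>0$, a polynomial-time algorithm does the following. Given $x_1,\dots,x_j$ and $c_1,\dots,c_j\in[-1,1]$, it outputs some $v\in\mathcal K$, evaluable in polynomial time, that maximizes $\sum_ic_iv(x_i)$ to within $\zeta j$.

**Theorem 3.3** (Relaxations give tractable priors). *For all $\varepsilon,\delta>0$ there are $\zeta,C'>0$, depending only on $\varepsilon,\delta,B,\eta$, with the following property. Let $\mathcal K$ be an efficient relaxation of $\mathcal H$ with $\mathrm{Rad}_j(\mathcal K)\le\zeta$ for all $j\ge n$. Then some prior is $\delta$-tractable on all sources and has excess loss at most $\varepsilon$ on every noisy source, at every length $m\ge C'n\ln(2|\mathcal X|)$.*

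*Proof sketch.* Choose one representative of $\mathcal K$ for each rounded pattern of values on each sequence of $n$ inputs. This gives a single net that is accurate under every source. By Lemma 3.1, its stiff prior predicts like the minimizer of $G$. The algorithm approximates that minimizer by minimizing $G_S$ over $\mathcal C$, and it never constructs the net (Appendix A). □

## 4 Tractable priors for local classes

Let $\mathcal M_d$ be the set of vectors $(\mu_I)$, indexed by the sets $I\subseteq[N]$ of size at most $2d$, such that $\mu_\emptyset\le1$ and the matrix $(\mu_{I\triangle J})_{|I|,|J|\le d}$ is positive semidefinite. It contains $0$ and each vector of monomials $w_I=\prod_{i\in I}w_i$.

**Lemma 4.1** (Semirandom XOR, after [AGK21]). *For $d\ge2$ and $\zeta>0$ there is $C$ such that, for all $N\ge2$, all $n\ge CN^{d/2}\sqrt{\ln N}$ and all sets $I_1,\dots,I_n$ of size at most $d$,*
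$$\mathbb E\sup_{\mu\in\mathcal M_d}\sum_j\xi_j\mu_{I_j}\le\zeta n .$$

*Proof sketch.* Split the terms into stars and matchings. Grothendieck's inequality bounds the stars. Cauchy–Schwarz and a reweighted spectral bound handle the matchings (Appendix B). □

**Theorem 4.2** (The upper bound). *Let $\mathcal H$ be $k$-local of degree at most $d$, where $d\ge2$, and let $\varepsilon,\delta>0$. There are a constant $C$ and a prior, $\delta$-tractable on all sources, whose excess loss is at most $\varepsilon$ on every noisy source at every length $m\ge CN^{d/2}\ln^{3/2}N$.*

*Proof sketch.* Replace each monomial $w_I$ in the Fourier expansion of $h_w(x)$ by $\mu_I$, and apply Theorem 3.3 (Appendix B). □

## 5 The lower bound for every prior

### 5.1 What a prior learns involuntarily

**Lemma 5.1** (Transfer). *Let $P=P_{w,\mathcal D}$, and let $Q$ be a source with $Q\le\Lambda P$ pointwise. Let $0<\lambda\le1/(2\Lambda)$, and put $\omega_j=\Pr[\mathrm{Bin}(m,\lambda)>j]/(\lambda m)$, so that $\sum_{j<m}\omega_j=1$. Every prior satisfies*
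$$\sum_{j<m}\omega_j\,\ell_j(\Pi,Q)\le\mathbb E_Q[-\ln p_w(y\mid x)]+\frac{L_m(\Pi,P)-H_\eta}{\lambda}+2\lambda\Lambda .$$

*Proof sketch.* Write $P=\lambda Q+(1-\lambda)R$, and move the examples from $Q$ to the front. On the remaining examples, no predictor beats $p_w$ by more than $O(\lambda^2\Lambda)$ per example. So a loss of order $\lambda$ on the first part cannot be recovered on the second (Appendix C). □

**Lemma 5.2** (Smoothing). *If $A$ witnesses $\delta$-tractability on $Q$, let $A'$ give the label $+1$ probability $(A+\sqrt\delta)/(1+2\sqrt\delta)$. The log loss of $A'$ never exceeds $\ln(2+\delta^{-1/2})$. Its expectation after $j$ examples from $Q$ is at most $\ell_j(\Pi,Q)+3\sqrt\delta$.*

These lemmas give an unconditional partial converse to Theorem 3.3.

**Corollary 5.3** (Tractable priors are agnostic learners). *Let $\Pi$ be $\delta$-tractable on all sources, with excess loss at most $\varepsilon\in(0,\eta/2]$ at length $m$ on every noisy source. Then an efficient predictor that uses fewer than $m$ examples has, on every source $Q$, expected log loss at most*
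$$\min_w\mathbb E_Q[-\ln p_w(y\mid x)]+\sqrt{8\varepsilon/\eta}+3\sqrt\delta .$$

*Proof.* If $\mathcal D$ is the input marginal of $Q$, then $Q\le P_{w,\mathcal D}/\eta$ for every $w$. Take $\lambda=\sqrt{\varepsilon\eta/2}$ in Lemma 5.1, and run $A'$ on $j$ examples with probability $\omega_j$. □

### 5.2 The exponent

**Definition 5.4** (Exposed degree). Fix the coordinates of $z$ outside a set $F\subseteq[k]$, and fix a label $y^\circ$. Let $E$ be the set of points of this subcube where $\varphi=y^\circ$. If $E\neq\emptyset$, its *bias* is the absolute value of the average of $\prod_{i\in F}z_i$ over $E$. The *exposed degree* $d_\eta(\varphi)$ is the largest $|F|$ for which some such bias exceeds $1-2\eta$.

**Proposition 5.5.** *Let $\varphi$ have degree $d\ge1$.*

(a) *We have $d_\eta(\varphi)\le d$, with equality if $1-2\eta<|\hat\varphi(F)|$ for some $F$ of size $d$.*

(b) *The disjunction has $d_\eta=k$ for every $\eta$.*

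(c) *The perceptron predicate has degree $k$, and $d_\eta>k/2$ for every $\eta$.*

**Theorem 5.6** (The lower bound). *Assume Hypothesis 2.4, and let $t=d_\eta(\varphi)\ge3$. For every $\gamma\in(0,1)$ there are $\varepsilon,\delta>0$ with the following property. Let $c>0$ and $m\le N^{t/2-c}$. If $\Pi$ is $\delta$-tractable on $\mathcal Q_\gamma$ at the lengths below $m$, by randomized circuits of polynomial size, then for all large $N$,*
$$\mathbb E_w\,L_m(\Pi,P_w)\ge H_\eta+\varepsilon ,$$
*where $w$ is uniform.*

*Proof sketch.* Hide a small constant fraction of the coordinates of $w$, and discard the examples that touch them. In their place put examples whose hidden literals have a parity that correlates with the label. The resulting source lies in $\mathcal Q_\gamma$ and is at most a constant multiple of $P_w$. By the bias condition, $p_w$ has loss below $H_\eta$ on it. By the hypothesis, no efficient predictor does. Lemma 5.1 turns this gap into excess loss on $P_w$ (Appendix C). □

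## 6 The training distribution

The neighborhood in Theorem 5.6 cannot be dropped.

**Theorem 6.1** (Efficient learners are matched by priors). *Let $\mathcal H$ be any class with $N$-bit descriptions, and let $\mathcal P$ be a set of its noisy sources. Suppose a polynomial-time learner, given $m_0$ examples and a query $x$ from any $P_{w,\mathcal D}\in\mathcal P$, outputs $h_w(x)$ with probability at least $1-\delta/2$. Then some prior is $\delta$-tractable on $\mathcal P$ and has excess loss $O((N+m_0)/m)$ on every noisy source, at every length $m$.*

*Proof sketch.* Take the stiff prior on the logits $ah_w$. After $j$ examples it gives the clean label probability about $\max\{1/2,\,1-\eta-T/j\}$. So it remains undecided until the efficient learner is accurate, and then gains confidence on a known schedule (Appendix D). □

**Corollary 6.2.** *If $\hat\varphi(\{i\})\ne0$ for some $i$, then for every $\delta>0$ some prior is $\delta$-tractable on the training sources and has excess loss $O(N/m)$. This covers the disjunction and the perceptron predicate.*

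## 7 Consequences for transformers

A transformer of polynomial size and precision with a polynomial chain of thought is a randomized circuit of polynomial size, however its weights were obtained.

**Corollary 7.1.** *In the setting of Theorem 5.6, including Hypothesis 2.4, let such a model $A$ output label probabilities. Suppose its excess loss at length $m$ on the training sources, averaged over the task, is below $\varepsilon/2$. Then for large $N$ and every prior $\Pi$, there are $Q\in\mathcal Q_\gamma$ and $j<m$ with*
$$\mathbb E\max_y|\ln A(y\mid S,x)-\ln\Pi(y\mid S,x)|>\min\{\delta,\varepsilon/2\},\qquad S\sim Q^j .$$

For disjunctions, a model that learns accurately below the exponent $k/2$ must therefore depart from every Bayesian predictor near its training distribution. By Corollary 6.2, the departure need not show on the training distribution itself. Above that exponent, Theorem 4.2 gives an efficient learner that is approximately Bayesian on every source.

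## 8 Related work

**The cost of Bayesian inference.** The hardness results of [DL93, Li26, Liu26] concern a given prior. Wald [Wal50] and, for sequence prediction, Ryabko [Rya16] show that Bayesian procedures lose essentially nothing when the prior is free and computation is unlimited. Falck, Wang and Holmes [FWH24] test experimentally whether language models are Bayesian for any prior.

**Convex relaxations.** Chandrasekaran and Jordan [CJ13] trade samples for time through relaxations. Barak and Moitra [BM16] connect the Rademacher complexity of a sum-of-squares relaxation to XOR refutation. Barak [Bar16] interprets pseudo-distributions as the beliefs of a computationally bounded Bayesian. Theorem 4.2 shows that predictions fitted by such a relaxation are close to the posterior predictive of an actual prior. Inflated complexity penalties appear in [BC91] and, for Bayesian prediction under noise, in [ZOS26]. There they serve generalization, whereas here they serve tractability.

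**Robustness.** Daniely, Linial and Shalev-Shwartz [DLS13] proved a computational sample gap for agnostic learning of halfspaces on sparse inputs. Daniely [Dan16] derived agnostic hardness from random XOR. Long and Servedio [LS10] showed that random label noise defeats convex potential boosters. Moitra, Perry and Wein [MPW16] used the robustness of semidefinite programs to limit them in community detection.

## 9 Open problems

**Open Problem 1** (Low noise). What is the exponent when $d_\eta(\varphi)<\deg\varphi$? For binarized perceptrons, does it vary with $\eta$?

**Open Problem 2** (Every query). Can the exponent $d/2$ be reached by a prior whose predictive is approximable on every context and every query?

**Open Problem 3** (Worst-case assumptions). Does any superlinear exponent in Theorem 5.6 follow from $\mathsf{NP}\not\subseteq\mathsf{P/poly}$?

## A Proofs for Section 3

### Proof of Lemma 3.1

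**⟨1⟩1.** Part (a) holds. If $j\le T/(2B)$, then also $G_S(a,\theta)\ge G_S(0,0)+Ta/2$.

PROOF: We have $|\psi(y\theta(x))-\psi(0)|\le Ba$. So $G$ and $G_S$ exceed their values at $(0,0)$ by at least $(T-jB)a$, which gives both claims for $j\le T/(2B)$.

Along the segment from $Z^*$ to $Z$, the first derivative of $G$ at $Z^*$ is nonnegative. The second derivative is at least $j\,\psi''(\beta B)\,\mathbb E_Q(\theta-\theta^*)^2$. Taylor's formula gives the inequality in (a).

**⟨1⟩2.** If $Z=(a,\theta)$ is drawn from the posterior, then $\mathbb E[G_S(Z)\mid S]\le\min_{\mathcal N}G_S+\ln|\mathcal N|$.

PROOF: The left side equals $-\ln\sum_{\mathcal N}e^{-G_S}$ plus the entropy of the posterior.

**⟨1⟩3.** If $j\le T/(2B)$, then $\mathbb E|\theta(x)-\theta^*(x)|\le2B/C$.

PROOF: Here $\theta^*=0$ and $|\theta|\le Ba$. By ⟨1⟩1 and ⟨1⟩2, $\mathbb Ea\le2\ln|\mathcal N|/T\le2/C$.

**⟨1⟩4.** If $j>T/(2B)$, then
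$$\frac{\mathbb E\,G(Z)-G(Z^*)}{j}\le(1+2B)\alpha+\frac{2B}{C}+2\beta B\sqrt{B/C}.$$

PROOF: Let $Z^\circ\in\mathcal N$ be $\alpha$-close to $Z^*$, so that $G(Z^\circ)\le G(Z^*)+(j+T)\alpha$. By ⟨1⟩2 and Imported Theorem 2.3(a),
$$\mathbb E\,G(Z)\le\mathbb E\,G_S(Z)+\mathbb E\max_{\mathcal N}(G-G_S)\le G(Z^\circ)+\ln|\mathcal N|+\beta B\sqrt{2j\ln|\mathcal N|}.$$
Now use $T/j\le2B$ and $\ln|\mathcal N|/j\le2B/C$.

**⟨1⟩5.** Part (b) holds for small $\alpha$ and large $C$.

PROOF: The predictive is the posterior mean of $\sigma(\theta(x))$, and $\sigma$ is $1$-Lipschitz. So the error is at most $\mathbb E|\theta(x)-\theta^*(x)|$. For small $j$, use ⟨1⟩3. For large $j$, the query is independent of $Z$, so use ⟨1⟩4, part (a) and Cauchy–Schwarz.

**⟨1⟩6.** Q.E.D.

PROOF: Every point of $\mathcal N$ has prior mass at least $e^{-T\beta}/|\mathcal N|$. Keeping only its term in $\Pi(S)$ gives (c). □

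### Proof of Theorem 3.3

Take $\alpha,C$ from Lemma 3.1 for accuracy $\delta/2$. The constant $\zeta\in(0,1)$ is chosen last.

**⟨1⟩1.** There is $\mathcal K_0\subseteq\mathcal K$ of size at most $(|\mathcal X|\lceil2B/\zeta\rceil)^n$ such that, for every $Q$ and $v\in\mathcal K$, some $v_0\in\mathcal K_0$ has $\mathbb E_Q|v-v_0|\le5\zeta$.

PROOF: Cut $[-B,B]^n$ into $\lceil2B/\zeta\rceil^n$ cubes of side at most $\zeta$. For each $(x_1,\dots,x_n)\in\mathcal X^n$ and each cube, choose one $v_0\in\mathcal K$ with $(v_0(x_i))_i$ in the cube, if there is one.

By contraction, the functions $|v-v'|$ with $v,v'\in\mathcal K$ have Rademacher complexity at most $2\zeta$. By symmetrization, for each $Q$ some sequence $x_1,\dots,x_n$ satisfies
$$\mathbb E_Q|v-v'|\le\frac1n\sum_i|v(x_i)-v'(x_i)|+4\zeta\qquad\text{for all }v,v'\in\mathcal K .$$
Take the representative chosen for this sequence and the cube of $v$.

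**⟨1⟩2.** LET $\mathcal N$ consist of the pairs $(a,av_0)$, where $v_0\in\mathcal K_0$ and $a$ lies in a grid on $[0,\beta]$ with $\lceil\beta/\zeta\rceil$ equal steps. Under every source, every point of $\mathcal C$ is $(B+5\beta)\zeta$-close to a point of $\mathcal N$.

PROOF: Use ⟨1⟩1 and $|av-a'v_0|\le B|a-a'|+\beta|v-v_0|$.

**⟨1⟩3.** LET $T=O(n\ln(2|\mathcal X|))$ be at least $C\ln(2|\mathcal N|)$ and at least $2Bn$, and LET $\Pi$ be the stiff prior. Its excess loss on every noisy source is at most $(B+5\beta)\zeta+(T\beta+\ln|\mathcal N|)/m$.

PROOF: The point $(\beta,\beta h_w)\in\mathcal C$ has loss $H_\eta$. Apply Lemma 3.1(c) to a close point of $\mathcal N$.

**⟨1⟩4.** Given $S$ of length $j\ge1$, one can find in polynomial time $\hat Z=(\hat a,\hat\theta)\in\mathcal C$ with $G_S(\hat Z)\le\min_{\mathcal C}G_S+(1+\beta+\beta^2B^2)\zeta j$.

PROOF: Use the Frank–Wolfe method [FW56] on $G_S/j$, starting at $(0,0)$. Up to an additive constant, its linearization at any point has the form $(\sum_ic_i\theta(x_i)+Ta)/j$ with $|c_i|\le1$. This is minimized at $(0,0)$ or at a point $(\beta,\beta v)$, so Definition 3.2 gives a minimizer to within $\beta\zeta$. Move a fraction $\zeta$ of the way toward it.

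The second derivative of $G_S/j$ along any segment of $\mathcal C$ is at most $\beta^2B^2$. So the optimality gaps satisfy $e_0\le\ln2$ and
$$e_{i+1}\le(1-\zeta)e_i+(\beta+\beta^2B^2)\zeta^2 .$$
Stop when $(1-\zeta)^i\le\zeta$.

**⟨1⟩5.** LET $A$ output $1/2$ if $j\le T/(2B)$, and $\sigma(\hat\theta(x))$ otherwise. For small $\zeta$, we have $\mathbb E|A(S,x)-\sigma(\theta^*(x))|\le\delta/2$ for all $Q$ and $j$.

PROOF: In the first case $\theta^*=0$. In the second case $j\ge n$. Every logit in $\mathcal C$ lies in $\beta\mathcal K$, so symmetrization and contraction give $\mathbb E\sup_{\mathcal C}(G-G_S)\le2\beta\zeta j$. With ⟨1⟩4 and $\mathbb E\,G_S(Z^*)=G(Z^*)$, this gives
$$\mathbb E\,G(\hat Z)-G(Z^*)\le(1+3\beta+\beta^2B^2)\zeta j .$$
Apply Lemma 3.1(a) and Cauchy–Schwarz.

**⟨1⟩6.** Q.E.D.

PROOF: Choose $\zeta$ small enough for ⟨1⟩5, with $(B+5\beta)\zeta\le\min\{\alpha,\varepsilon/2\}$. Then ⟨1⟩2, ⟨1⟩5 and Lemma 3.1(b) give $\delta$-tractability. Step ⟨1⟩3 gives the loss bound for large $C'$. □

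## B Proofs for Section 4

### Proof of Lemma 4.1

Let $r=\lfloor d/2\rfloor$. Write $I_j$ as a disjoint union $U_j\cup V_j\cup W_j$ with $|U_j|,|V_j|\le r$ and $|W_j|\le d-2r$. Let $M$ be the number of subsets of $[N]$ of size at most $r$, and let $M'$ be the number of size at most $d-2r$. Then $M'\le M$ and $M\sqrt{M'}=O(N^{d/2})$.

Each $\mu\in\mathcal M_d$ has vectors $\mathbf e_I$, for $|I|\le d$, of norm at most $1$ with $\langle\mathbf e_I,\mathbf e_J\rangle=\mu_{I\triangle J}$. Fix an integer $L\ge2$, and assume $n\ge LM'$.

**⟨1⟩1.** While some $L$ remaining indices share $(W_j,U_j)$ or share $(W_j,V_j)$, remove them as a *star*. The stars contribute at most $3n\sqrt{1/L+M/n}$ to the expected supremum.

PROOF: In a star of the first kind, $\mu_{I_j}=\langle\mathbf e_{W_j\cup U_j},\mathbf e_{V_j}\rangle$, and the first vector is common to the star. The second kind is symmetric. So the stars give a bilinear form with at most $n/L$ rows and $M$ columns.

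For fixed row and column signs, the form is a sum of at most $n$ independent signs. Imported Theorem 2.3(a) and (c) give the bound $2\sqrt{2n(n/L+M)\ln2}$.

**⟨1⟩2.** The other indices split into at most $2LM'$ groups of size at most $g=\lceil n/(LM')\rceil$. Within a group, $W_j$ is constant, the $U_j$ are distinct, and the $V_j$ are distinct.

PROOF: For a fixed value of $W_j$, the pairs $(U_j,V_j)$ form a bipartite multigraph of maximum degree below $L$. By König's edge-coloring theorem, it splits into $L$ matchings. Cutting these into pieces of size $g$ and remainders gives at most $LM'+n/g$ groups in total.

**⟨1⟩3.** For a group $\Gamma$, LET $Y_\Gamma$ be the $M^2\times M^2$ matrix with entry $\xi_j\xi_{j'}$ in row $(U_j,U_{j'})$ and column $(V_j,V_{j'})$, for distinct $j,j'\in\Gamma$, and with zeros elsewhere. LET $Y=\sum_\Gamma Y_\Gamma$ and $\mathbf e_{(U,U')}=\mathbf e_{U\triangle U'}$. Then
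$$\Big(\sum_\Gamma\sum_{j\in\Gamma}\xi_j\mu_{I_j}\Big)^2\le2LM'\Big(n+\sum_{p,q}Y_{pq}\langle\mathbf e_p,\mathbf e_q\rangle\Big).$$

PROOF: Since $\mu_{I_j}=\langle\mathbf e_{W_j},\mathbf e_{U_j\cup V_j}\rangle$, the sum over $\Gamma$ has absolute value at most $\|\sum_{j\in\Gamma}\xi_j\mathbf e_{U_j\cup V_j}\|$. Apply Cauchy–Schwarz over the groups. Then expand the squared norms, using
$$\langle\mathbf e_{U_j\cup V_j},\mathbf e_{U_{j'}\cup V_{j'}}\rangle=\langle\mathbf e_{U_j\triangle U_{j'}},\mathbf e_{V_j\triangle V_{j'}}\rangle .$$

**⟨1⟩4.** $\mathbb E\sup_\mu\sum_{p,q}Y_{pq}\langle\mathbf e_p,\mathbf e_q\rangle\le4M\sqrt{2ng\ln(2M^2)}$.

PROOF: By ⟨1⟩2, each $Y_\Gamma$ has at most one nonzero entry in each row and column. Let $a_p$ count the groups that use row $p$, and let $b_q$ count those that use column $q$. These numbers do not depend on the signs, and $\sum_pa_p=\sum_qb_q\le ng$.

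Put $\bar a=ng/M^2$. Obtain $\tilde Y_\Gamma$ by dividing entry $(p,q)$ of $Y_\Gamma$ by $\sqrt{(a_p+\bar a)(b_q+\bar a)}$. Then
$$\sum_{p,q}Y_{pq}\langle\mathbf e_p,\mathbf e_q\rangle\le\Big\|\sum_\Gamma\tilde Y_\Gamma\Big\|\sqrt{\sum_p(a_p+\bar a)\sum_q(b_q+\bar a)}\le2ng\,\Big\|\sum_\Gamma\tilde Y_\Gamma\Big\| .$$

The matrices $\sum_\Gamma\tilde Y_\Gamma\tilde Y_\Gamma^\top$ and $\sum_\Gamma\tilde Y_\Gamma^\top\tilde Y_\Gamma$ are diagonal, with entries at most $1/\bar a$. The $\tilde Y_\Gamma$ are independent and centered. So the expected norm of their sum is at most twice the expected norm after each is multiplied by a fresh random sign. By Imported Theorem 2.3(d), it is at most $2\sqrt{2\ln(2M^2)/\bar a}$.

**⟨1⟩5.** Q.E.D.

PROOF: Use $g\le2n/(LM')$ and Jensen's inequality. The expected supremum, divided by $n$, is at most
$$3\sqrt{\frac1L+\frac Mn}+\sqrt{\frac{2LM'+16M\sqrt{LM'\ln(2M^2)}}{n}} .$$
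Choose first $L$ and then $C$ large. □

### Proof of Theorem 4.2

**⟨1⟩1.** We may assume $\ln|\mathcal X|=O(\ln N)$.

PROOF: Identify inputs that have the same map $w\mapsto h_w(x)$. There are $O(N^k)$ such maps. A prior and an algorithm for the quotient lift to $\mathcal X$ with the same guarantees.

**⟨1⟩2.** Write $h_w(x)=\sum_Ic_I(x)w_I$. LET $\mathcal K$ consist of the functions $x\mapsto\sum_Ic_I(x)\mu_I$ with $\mu\in\mathcal M_d$. This is an efficient relaxation with $B=2^k$.

PROOF: Each expansion has at most $2^k$ terms, with $|I|\le d$, $|c_I(x)|\le1$ and $|\mu_I|\le1$. Linear optimization over $\mathcal M_d$ is a bounded semidefinite program of polynomial size. The point with $\mu_\emptyset=1/2$ and all other entries zero is the center of a feasible ball of inverse polynomial radius. So the program can be solved to the required accuracy in polynomial time.

**⟨1⟩3.** Q.E.D.

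PROOF: Number the terms of each expansion from $1$ to $2^k$, padding with zeros, and bound the supremum separately for each number. Contraction removes the coefficients. Lemma 4.1 with $\zeta/2^k$ then gives $\mathrm{Rad}_j(\mathcal K)\le\zeta$ for all $j\ge n$, where $n=O(N^{d/2}\sqrt{\ln N})$. Apply Theorem 3.3. □

## C Proofs for Section 5

### Proof of Lemma 5.1

Assume $L_m(\Pi,P)<\infty$, since otherwise there is nothing to prove. As $\Lambda\ge1$, we have $\lambda\le1/2$, and $R=(P-\lambda Q)/(1-\lambda)$ is a source. Let $H(R)$ be the conditional entropy of its label given its input.

**⟨1⟩1.** $L_m(\Pi,P)\ge\lambda\sum_j\omega_j\ell_j(\Pi,Q)+(1-\lambda)H(R)$.

PROOF: Generate $S\sim P^m$ by drawing each example from $Q$ with probability $\lambda$, and otherwise from $R$. Move the $J\sim\mathrm{Bin}(m,\lambda)$ examples from $Q$ to the front. This leaves $\Pi(S)$ unchanged.

Expand $-\ln\Pi(S)$ by the chain rule in the new order. Given $J$, the examples are independent. The first $J$ terms have total expectation $\sum_j\Pr[J>j]\,\ell_j(\Pi,Q)$. Each later term is the log loss of a predictor on a fresh example from $R$, so its expectation is at least $H(R)$.

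**⟨1⟩2.** $\mathbb E_R[-\ln p_w]-H(R)\le\lambda^2\Lambda/(1-\lambda)^2$.

PROOF: The left side is the conditional relative entropy of the label under $R$ with respect to $p_w$. It is at most
$$\mathrm{KL}(R\|P)\le\chi^2(R\|P)=\frac{\lambda^2}{(1-\lambda)^2}\,\chi^2(Q\|P),$$
and $\chi^2(Q\|P)\le\Lambda$.

**⟨1⟩3.** Q.E.D.

PROOF: By linearity, $(1-\lambda)\mathbb E_R[-\ln p_w]=H_\eta-\lambda\mathbb E_Q[-\ln p_w]$. Substitute this and ⟨1⟩2 into ⟨1⟩1, use $1/(1-\lambda)\le2$, and divide by $\lambda$. □

### Proof of Lemma 5.2

Write $A(y)$ and $\Pi(y)$ for the two probabilities given to a label $y$, and let $\Delta=|A(y)-\Pi(y)|$. This number is the same for both labels. We have $\Pi(y)\le(A(y)+\sqrt\delta)(1+\Delta/\sqrt\delta)$, and hence
$$-\ln A'(y)\le-\ln\Pi(y)+2\sqrt\delta+\Delta/\sqrt\delta .$$
Take expectations. The pointwise bound follows from $A'(y)\ge\sqrt\delta/(1+2\sqrt\delta)$. □

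### Proof of Proposition 5.5

**⟨1⟩1.** Part (a) holds.

PROOF: For $F\ne\emptyset$, the sum of $\prod_{i\in F}z_i$ over $E$ equals $2^{|F|-1}y^\circ$ times the top Fourier coefficient of the restricted predicate. So a nonzero bias implies $|F|\le d$.

If $|F|=d$, that coefficient equals $\hat\varphi(F)$ in every restriction. When it is nonzero, both labels occur. The rarer one has $|E|\le2^{d-1}$, so its bias is at least $|\hat\varphi(F)|$.

**⟨1⟩2.** Q.E.D.

PROOF: A singleton $E$ has bias $1$. The disjunction takes the value $-1$ at one point, which gives (b).

For (c), fix $\lceil k/2\rceil-1$ coordinates to $+1$. The perceptron predicate is then $-1$ only when all $\lfloor k/2\rfloor+1$ free coordinates are $-1$. Its degree is $k$ because
$$\sum_{i\le\lfloor k/2\rfloor}(-1)^i\binom ki=\pm\binom{k-1}{\lfloor k/2\rfloor}\ne0 .\qquad\square$$

### Proof of Theorem 5.6

Fix $F$ of size $t$, values $z_i^\circ$ for $i\notin F$, a label $y^\circ$ and a set $E$ with bias $\nu>1-2\eta$. Choose the sign in $\chi(z)=\pm\prod_{i\in F}z_i$ so that $\chi$ has average $\nu$ on $E$. Choose $\rho\in(0,1/2)$ with $\kappa=(1-2\rho)\nu>1-2\eta$, and put $\pi=|E|/2^t$.

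Let $n=\lfloor\gamma N/(2k)\rfloor$, and write $w=(u,v)$ with $u\in\{\pm1\}^n$.

**⟨1⟩1.** LET $Q_w=(1-\gamma/2)Q^0_w+(\gamma/2)Q^1_w$. Here $Q^0_w$ is $P_w$ conditioned on all indices exceeding $n$, and $Q^1_w$ is generated as follows.

1. Set $y=y^\circ$ with probability $\eta$, and $y=-y^\circ$ otherwise.
2. Draw a noisy $t$-XOR sample $((\tau_i)_{i\in F},q)$ for $u$, with noise rate $\rho$.
3. For $i\notin F$, choose distinct uniform indices $\tau_i>n$, and set $s_i=z_i^\circ w_{\tau_i}$.
4. Choose $(s_i)_{i\in F}$ uniformly subject to $\chi(s)\,q=yy^\circ$.

An example of $Q_w$ can be generated from $v$ and at most one XOR sample.

PROOF: Neither $Q_w^0$ nor steps 1, 3 and 4 read $u$.

**⟨1⟩2.** For large $N$, we have $Q_w\in\mathcal Q_\gamma$ and $Q_w\le\Lambda P_w$, where $\Lambda=(8k/\gamma)^k/\eta$.

PROOF: Under $P_w$, some index is at most $n$ with probability at most $kn/N\le\gamma/2$. This gives the distance bound, and also $Q_w^0\le2P_w$.

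Under $Q^1_w$, the tuple $\tau$ is uniform on a set of size at least $(n-k)^k\ge(\gamma N/(4k))^k$. Under $P_w$, every labeled example has probability at least $\eta/(2N)^k$.

**⟨1⟩3.** $\mathbb E_{Q_w}[-\ln p_w]=H_\eta-g$, where $g=\tfrac\gamma2\,\beta\pi\,(\kappa-1+2\eta)>0$.

PROOF: On $Q^0_w$ the loss is $H_\eta$. Under $Q^1_w$, the point $z$ lies in the chosen subcube and satisfies $\chi(z)=\xi yy^\circ$, where $\xi$ is the XOR noise. Given $y$, its density with respect to the uniform measure on the subcube is $1+(1-2\rho)yy^\circ\chi(z)$. Therefore
$$\Pr[h_w(x)\ne y]=\eta\big(1-\pi(1+\kappa)\big)+(1-\eta)\pi(1-\kappa)=\eta-\pi(\kappa-1+2\eta).$$
On any source, the loss of $p_w$ is $-\ln(1-\eta)+\beta\Pr[h_w(x)\ne y]$.

**⟨1⟩4.** If null samples replace the XOR samples in ⟨1⟩1, every predictor has expected log loss at least $H_\eta$ on a fresh example, even given $v$.

PROOF: In the second component, $q$ is uniform, so $(s_i)_{i\in F}$ is uniform and independent of $(\tau,y)$. The label is then independent of the input and has entropy $H_\eta$. In the first component, its entropy given the input is also $H_\eta$. The two components use disjoint sets of inputs.

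**⟨1⟩5.** Uniformly in $j<m$, we have $\mathbb E_w\,\ell_j(\Pi,Q_w)\ge H_\eta-3\sqrt\delta-o(1)$.

PROOF: Let $A'$ be the predictor of Lemma 5.2. A distinguisher draws $v$, generates $j+1$ examples by ⟨1⟩1, and computes the loss of $A'$ on the last example given the others. It accepts with probability equal to that loss divided by $\ln(2+\delta^{-1/2})$.

It has polynomial size and uses at most $m\le n^{t/2-c/2}$ samples, for large $N$. For each $n$, the pair $(N,j)$ with the largest advantage can be hardwired. By Hypothesis 2.4, the expected loss of $A'$ differs by $o(1)$ between XOR samples and null samples, uniformly in $j$. Now use ⟨1⟩4 and Lemma 5.2, which applies because $Q_w\in\mathcal Q_\gamma$.

**⟨1⟩6.** Q.E.D.

PROOF: Set $\delta=(g/12)^2$ and $\lambda=g/(8\Lambda)$. Since $g\le H_\eta<1$, Lemma 5.1 applies. Averaging it over $w$ and using ⟨1⟩2, ⟨1⟩3 and ⟨1⟩5 gives
$$\mathbb E_wL_m(\Pi,P_w)-H_\eta\ge\lambda\big(g-3\sqrt\delta-2\lambda\Lambda-o(1)\big)=\lambda\big(g/2-o(1)\big).$$
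Take $\varepsilon=g^2/(32\Lambda)$. Neither $\varepsilon$ nor $\delta$ depends on $c$. □

## D Proofs for Sections 6 and 7

### Proof of Theorem 6.1

Apply Lemma 3.1 with $\mathcal K=[-1,1]^{\mathcal X}$ and accuracy $\delta/2$. Let $\mathcal N$ consist of the pairs $(a,ah_w)$, with $a$ in a grid on $[0,\beta]$ with $\lceil\beta/\alpha\rceil$ equal steps. Then $\ln|\mathcal N|=O(N)$. Choose $T=O(N+m_0)$ with $T\ge\max\{m_0,C\ln(2|\mathcal N|)\}$.

**⟨1⟩1.** For $Q=P_{w,\mathcal D}$, a minimizer of $G$ is $(a_j,a_jh_w)$, where $a_0=0$ and $\sigma(a_j)=\max\{1/2,\,1-\eta-T/j\}$ for $j\ge1$.

PROOF: Put $\Phi(a)=(1-\eta)\psi(a)+\eta\psi(-a)$, so that $G=j\,\mathbb E_{\mathcal D}\Phi(h_w(x)\theta(x))+Ta$. The derivative $\Phi'(a)=\sigma(a)-(1-\eta)$ is nonpositive for $a\le\beta$. So for fixed $a$, the best logit is $ah_w$. It remains to minimize the convex function $j\Phi(a)+Ta$ on $[0,\beta]$, which gives $a_j$.

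**⟨1⟩2.** The stiff prior is $\delta$-tractable on $\mathcal P$.

PROOF: The minimizer is $\alpha$-close to a point of $\mathcal N$, so the predictive is within expected distance $\delta/2$ of $\sigma(a_jh_w(x))$. If $a_j=0$, output $1/2$. Otherwise $j>T\ge m_0$. Run the learner to obtain $\hat y$, and output $\sigma(a_j\hat y)$. This equals $\sigma(a_jh_w(x))$ except with probability at most $\delta/2$.

**⟨1⟩3.** Q.E.D.

PROOF: Apply Lemma 3.1(c) to $(\beta,\beta h_w)\in\mathcal N$. □

### Proof of Corollary 6.2

Let $b=(1-2\eta)\hat\varphi(\{i\})\ne0$. Under $P_w$, we have $\mathbb E[ys_i\mid\tau]=b\,w_{\tau_i}$. For each coordinate $r$, sum $ys_i$ over those of the $m_0$ examples that have $\tau_i=r$. The sum has mean $m_0bw_r/N$ and variance at most $m_0/N$.

By Chebyshev's inequality, the sign of $b$ times this sum equals $w_r$ except with probability at most $N/(m_0b^2)$. A query reads $k$ coordinates, so $m_0=\lceil2kN/(\delta b^2)\rceil$ suffices in Theorem 6.1. The two named predicates are monotone and nonconstant, so each has a positive coefficient of degree one. □

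### Proof of Corollary 7.1

Suppose that for infinitely many $N$ some prior violates the conclusion. Two probabilities differ by at most the difference of their logarithms, so $A$ witnesses $\delta$-tractability of these priors on $\mathcal Q_\gamma$ at the lengths below $m$. Each $P_w$ lies in $\mathcal Q_\gamma$, so their average excess loss is below $\varepsilon/2+\varepsilon/2$.

For the other values of $N$, use the prior that always predicts $1/2$. The resulting sequence contradicts Theorem 5.6. □
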